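\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Optimal Confidence Bands for the Ratio of Conditional Expectation Functions with an Arbitrary Denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many treatment effects are ratios of conditional expectation functions (CEFR). The uniform confidence bands of Shinoda and Hoshino (2022) for such a ratio are asymptotic. Their justification needs a very smooth ratio and a denominator of one sign that is bounded away from zero. This article constructs a band that is valid in finite samples for every denominator and for any given H\"older exponent $s>0$ of the ratio. The band adapts to the smoothness of the denominator and to the order $\gamma$ of its zeros. Its width is the smallest possible for a band with this guarantee, up to a constant in dimension $d\ge2$ and up to a logarithm for $d=1$. The optimal width shows two effects that are absent from regression. Learning the sign of a rough denominator slows the rate. Validity for all denominators also has a polynomial cost at smooth denominators, exactly when $\gamma d>4s(s+\gamma)$. We further determine the minimax estimation rate, and extend the asymptotically exact Gaussian bootstrap to denominators that cross zero.
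\end{abstract}

\section{Introduction}
Local average treatment effects (LATE), relative risks and the estimands of instrumented difference-in-differences (IDID) are all \emph{ratios of conditional expectation functions} (CEFR), $\theta_0(v)=\nu_0(v)/\zeta_0(v)$. The denominator often measures the response of a treatment to an instrument. This response may be absent in some subpopulations and reversed in others. A confidence band for $\theta_0$ should then stay valid, and should widen no more than it must.

Shinoda and Hoshino (2022) introduced the orthogonal series ratio (OSR) estimator. Their main result, Theorem 4.5, gives uniform bands with coverage $1-\delta+o(1)$. It requires four moments, undersmoothing, and $k^4\xi_k^2\log^5N/N\to0$, where $k$ is the number of basis functions and $\xi_k$ bounds the norm of the basis vector. For splines and an $s$-smooth ratio in $d$ variables, these conditions force $s>2d$. The argument also needs $\zeta_0$ to keep one sign and stay away from zero (Remark \ref{rm:sign}). Model selection for denominators of varying sign is left open in that paper.

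The main contribution of this article is a band that needs no condition on the denominator, together with a proof that its width is optimal. Coverage holds for every $N$ and every $s>0$, under three moments. Suppose that $\zeta_0$ happens to be $\beta$-smooth with zeros of order at most $\gamma$, and that nuisance estimation leaves a bias of at most $B$ in $L^\omega$. Then the width is at most of order $r_1\vee r_2\vee r_3\vee r_4$, where
\begin{equation}\label{eq:rates}
\begin{aligned}
r_1&=\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+d+2\gamma}},&
r_2&=\Big(\frac{\log N}{N^2}\Big)^{\frac{s}{2s+d+4\gamma+\gamma d/\beta}},\\
r_3&=B^{\frac{s}{s+\gamma+d/\omega}},&
r_4&=\Big(\frac{\log N}{N^2}\Big)^{\frac{s}{2d+\gamma d/s}}.
\end{aligned}
\end{equation}
The procedure does not use $\beta$ or $\gamma$. We show that $r_1\vee r_2\vee r_3$ is the minimax rate of estimation in the sup-norm, and that $r_4$ is the unavoidable cost of coverage for all denominators. We also show that a sign-corrected OSR estimator keeps asymptotically exact coverage when a smooth denominator crosses zero.

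Three lines of research are relevant. The first is uniform inference with series. Shinoda and Hoshino build on Belloni et al.\ (2015) and Semenova and Chernozhukov (2021). For regression, much weaker conditions on $k$ are due to Chernozhukov et al.\ (2014) and Cattaneo et al.\ (2020). Chen et al.\ (2025) construct adaptive bands for nonparametric instrumental regression under identification and conditions on the degree of ill-posedness. None of these bands is designed for an unrestricted denominator.

The second is weak identification. Inverting moment tests goes back to Anderson and Rubin (1949) and Fieller (1954), and learning an instrument on a separate sample to Angrist and Krueger (1995). The $\sqrt K$ cost of $K$ weak instruments, which lies behind $r_2$, is known from Chao and Swanson (2005) and Mikusheva and Sun (2022). Reorienting an instrument by the sign of its first stage is the idea of S\l oczy\'nski (2020). The closest nonparametric results are those of Scheidegger et al.\ (2025), who give robust pointwise confidence sets for heterogeneous effects, and Han et al.\ (2026), who obtain $L^2$ minimax rates when the eigenvalues of an instrumental operator drift to zero together. We do not know of an earlier determination of the optimal width of a robust band for CEFR.

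The third is minimax theory. Intersecting multiscale tests with a function class follows D\"umbgen (2003) and Davies et al.\ (2009). The exponent of $r_1$ is that of regression with a degenerate design (Ga\"iffas, 2005). Our lower bounds use random-sign mixtures, as do Robins et al.\ (2009), Kennedy et al.\ (2024) and, for the sup-norm, Liu and Neykov (2026). Their elbows come from rough confounding functions, whereas $r_2$ and $r_4$ arise even with a randomized instrument. The use of isolated design points in the proof for $r_4$ is related to an argument of Shen et al.\ (2020).

Section \ref{sec:mom} introduces the basic statistics and Section \ref{sec:frame} the procedures. Section \ref{sec:main} states the results, Section \ref{sec:app} applies them to doubly robust signals, and Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Self-Instrumented Moments for CEFR}\label{sec:mom}
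Let $(V_i,U_i,T_i)$, $i\le2N$, $N\geq 2$, be iid copies of $(V,U,T)$, where $V$ has density $f$ on $\mathcal V=[0,1]^d$. Write $\nu(v)=E[U|V=v]$ and $\zeta(v)=E[T|V=v]$. If $\nu=\theta_0\zeta$, then
\[
E[w(V)(U-\theta_0(V)T)]=0
\]
for every bounded $w$. This equation is informative when $w$ resembles $\zeta$. We therefore learn $w$ from the first half of the data and evaluate the equation on the second half.

Fix $\delta\in(0,1)$ and put $\ell=\log(eN/\delta)$. Throughout, $A$ is a dyadic subcube of $\mathcal V$ with side $h$ and center $v_A$, and
\[
n=Nh^d,\qquad \langle\phi,\chi\rangle_A=h^{-d}\int_A\phi\chi,\qquad p_\alpha(v)=\Big(\frac{v-v_A}{h}\Big)^\alpha\quad(|\alpha|<s).
\]
The corresponding norm is $\|\cdot\|_A$. Let $\mathcal J$ be the set of pairs $(A,b)$ such that $n\ge1$ and $b$ is a dyadic length with $N^{-2}\le b^d\le h^d$. The cube $A$ splits into $K=(h/b)^d$ cells of side $b$. Define the noise level
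\[
\kappa=\kappa_{h,b}=(\sqrt{K\ell}+\ell^4)/n .
\]

Let $\Pi$ be the orthogonal projection onto the functions on $A$ that are constant on each cell. Let $\{\phi_j\}$ be an orthonormal basis of its range, extended by zero outside $A$. With $[x]_t=\max\{-t,\min\{x,t\}\}$, set
\begin{align}
w(v)&=\frac1n\sum_{i\le N}\sum_j\phi_j(v)\phi_j(V_i)[T_i]_\tau, &\tau&=n^{1/4}/\ell,\label{eq:w}\\
\hat m[Z]&=\frac1n\sum_{i>N}[w(V_i)Z_i]_t, & t&=\|w\|_A\sqrt{n/\ell},\notag\\
\hat a_{A,b}&=|\hat m[T]|^{1/2}+\sqrt\kappa.\notag
\end{align}
Here $Z$ is $U$ or $Tp_\alpha(V)$. The clipping controls heavy tails, in the manner of Catoni (2012). Up to a constant, $\hat a_{A,b}$ is an upper confidence bound for $\|\Pi(f\zeta)\|_A$. We write $\Pi^+_b$ and $\hat a^+_{A,b}$ for the same objects when piecewise constants are replaced by piecewise polynomials of degree less than $s$.

\begin{remark}[The Role of the Sign]\label{rm:sign}
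OSR inverts an estimate of $Q=E[p(V)p(V)'\zeta_0(V)]$ for a basis vector $p$. Shinoda and Hoshino assume only that $\zeta_0$ is bounded and nonzero, but this does not make $Q$ invertible. Let $V$ be uniform on $[0,1]$, let $\zeta_0=\pm1$ according as $v\ge1/2$ or not, and take the first $k$ powers of $v-1/2$. Then $Q$ pairs even powers only with odd ones, so it is singular for every odd $k$.
\end{remark}

\section{General Framework for Inference on CEFR}\label{sec:frame}
\subsection{Setup}
In observational studies, $U=U(O,\hat\eta)$ and $T=T(O,\hat\eta)$ are signals computed from an observation $O$ and estimated nuisance functions $\hat\eta$. We fit $\hat\eta$ on an independent sample and condition on it. The functions $\nu,\zeta$ then differ from their counterparts $\nu_0,\zeta_0$ at the true nuisance functions. The target is defined by $\nu_0=\theta_0\zeta_0$.

Let $\mathcal H^s(L)$ consist of the functions on $\mathcal V$ whose derivatives of order less than $s$ are bounded by $L$ and satisfy $|D^\alpha\theta(v)-D^\alpha\theta(v')|\le2L\|v-v'\|_1^{s-|\alpha|}$ for $|\alpha|=\lceil s\rceil-1$. These sets decrease as $s$ grows. The procedure takes as inputs $s>0$, $L\ge1$, and a bound $B\in[0,1]$ on the bias of the signals in $L^\omega(\mathcal V)$ for some $\omega\in[2,\infty]$. Put $B_h=Bh^{-d/\omega}$.

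\subsection{Examples}
\begin{example}[LATE]
The denominator is the conditional effect of the instrument on the treatment. It vanishes where there are no compliers. It changes sign if the direction of monotonicity depends on $V$.
\end{example}
\begin{example}[IDID and Data Combination]
The denominator is a difference between two treatment trends, or between treatment rates under two regimes. The two curves may touch or cross.
\end{example}
\begin{example}[Ratio-Based Effects]
The denominator is the mean untreated outcome, which can approach zero in low-risk groups.
\end{example}

\subsection{Overall Inference Procedures}
\textbf{The robust band.} For $(A,b)\in\mathcal J$, let
\[
\hat R=h^s\hat a^+_{A,b}+\sum_{u<b}u^s(1\wedge\hat a^+_{A,u}).
\]
The sum is over dyadic lengths, and $\hat a^+_{A,u}=\infty$ if $u^d<N^{-2}$. This quantity accounts for fine oscillations of the denominator that may be aligned with oscillations of the ratio. Let $\hat\Theta$ be the set of $\theta\in\mathcal H^s(L)$ such that, for all $(A,b)\in\mathcal J$,
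\begin{equation}\label{eq:test}
\Big|\hat m[U]-\sum_{|\alpha|<s}\frac{h^{|\alpha|}}{\alpha!}D^\alpha\theta(v_A)\,\hat m[Tp_\alpha]\Big|
\le C_0\Big\{\hat a_{A,b}\big(\sqrt{\ell/n}+B_h+\hat R\big)+\kappa\Big\}.
\end{equation}
The constraints are linear in $\theta$. The robust band is
\[
\hat I(v)=\Big[\inf_{\theta\in\hat\Theta}\theta(v),\ \sup_{\theta\in\hat\Theta}\theta(v)\Big],
\]
with $\hat I(v)=[-L,L]$ if $\hat\Theta$ is empty. The \emph{width} of a band is the supremum over $v$ of its length.

\medskip\noindent\textbf{The sign-corrected OSR band.} Fix a partition $\mathcal A$ of $\mathcal V$ into dyadic cubes, possibly of different sizes. Let $\varsigma:\mathcal V\to\{\pm1\}$ be computed from the first half of the data. On $A\in\mathcal A$, put $p=(p_\alpha)_{|\alpha|<s}$, and let $E_A$ denote $n^{-1}$ times the sum over $i>N$ with $V_i\in A$. For $v\in A$, define
\begin{align*}
\hat Q_A&=E_A[\varsigma pp'T],&\hat\theta(v)&=p(v)'\hat Q_A^{-1}E_A[\varsigma pU],\\
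\hat\Sigma_A&=E_A[pp'(U-\hat\theta T)^2],&\hat\sigma(v)&=\|\hat\Sigma_A^{1/2}\hat Q_A^{-1}p(v)\|/\sqrt n.
\end{align*}
Let $\mathcal N_A$ be independent standard normal vectors. Let $\hat c$ be the $(1-\delta)$-quantile, given the data, of
\[
\max_{A\in\mathcal A}\sup_{v\in A}\frac{|p(v)'\hat Q_A^{-1}\hat\Sigma_A^{1/2}\mathcal N_A|}{\sqrt n\,\hat\sigma(v)}.
\]
The band is $\hat\theta\pm\hat c\hat\sigma$. For $\varsigma\equiv1$, it is the OSR band with a piecewise polynomial basis.

\section{Main Theoretical Results}\label{sec:main}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $N$, $B$, the cube, or the particular member of the model.

\subsection{Finite-Sample Theory}
\begin{assumption}[Signals and Target]\label{as:basic}
(i) $f\le L$, $E[|U|^3|V]\le L^3$ and $E[|T|^3|V]\le L^3$.
(ii) $\nu_0=\theta_0\zeta_0$ with $\theta_0\in\mathcal H^s(L)$.
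(iii) $\|\nu-\nu_0\|_{L^\omega}\le B$ and $\|\zeta-\zeta_0\|_{L^\omega}\le B$.
\end{assumption}
Call this model $\mathcal P$. It allows $\zeta_0$ to be discontinuous, of either sign, or zero, so $\theta_0$ need not be identified. The next assumption plays no part in the coverage of $\hat I$.

\begin{assumption}[Smoothness and Order of the Zeros]\label{as:den}
For some $\beta>0$, $\gamma\ge0$ and $\underline\zeta>0$, we have $f\ge1/L$, $\zeta_0\in\mathcal H^\beta(L)$, and $\|\zeta_0\|_A\ge\underline\zeta h^\gamma$ for every dyadic cube $A$.
\end{assumption}
Call the resulting submodel $\mathcal P_{\beta,\gamma}$. By Taylor's theorem, the last condition holds for an integer $\gamma<\beta$ if at each point some derivative of order at most $\gamma$ is nonzero. Thus $\gamma=0$ means no zeros, and $\gamma=1$ allows transversal crossings.

\begin{lemma}[Local Width]\label{le:local}
Suppose Assumption \ref{as:basic} holds, and fix $\underline c>0$. There are $C_0=C_0(d,s,L)$, and a constant $C$ and a power of two $M$ depending only on $(d,s,L,\underline c)$, such that the following holds with probability at least $1-\delta$. Let $A^*$ be any dyadic cube of side $Mh$ whose subcubes $A$ of side $h$ all satisfy, for some common $b$ and $\psi>0$,
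\begin{equation}\label{eq:capture}
(A,b)\in\mathcal J,\qquad\|\zeta_0\|_A\ge\psi,\qquad\|\Pi(f\zeta_0)\|_A\ge\underline c\,\|\zeta_0\|_A.
\end{equation}
Then the length of $\hat I$ on $A^*$ is at most $CW$, where
\[
W=h^s+\frac{\sqrt{\ell/n}+B_h+h^s(\ell/n^2)^{s/d}}{\psi}+\frac{\kappa_{h,b}}{\psi^2}.
\]
\end{lemma}
The bound is local, so zeros in one region do not worsen it elsewhere. It also covers weak instruments, because $\psi$ may tend to zero with $N$.

\begin{theorem}[Validity and Width of the Robust Band]\label{th:band}
Suppose Assumption \ref{as:basic} holds, and take $C_0$ as in Lemma \ref{le:local}. For every $N\geq2$, the following statements hold together with probability at least $1-\delta$.

\noindent(a) $\theta_0(v)\in\hat I(v)$ for all $v\in\mathcal V$.

\noindent(b) If Assumption \ref{as:den} holds, the width of $\hat I$ is $\lesssim r_1\vee r_2\vee r_3\vee r_4$.

\noindent(c) If $f\ge1/L$ and $\underline\zeta\le\zeta_0\le L$, with no smoothness of $\zeta_0$, the width is $\lesssim(\log N/N)^{s/(2s+d)}\vee B^{s/(s+d/\omega)}$.
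\end{theorem}

\begin{remark}[Model Selection]
Given a fixed finite list of exponents, compute $\hat\Theta_s$ for each, dividing $\delta$ by the length of the list. Take the largest $\hat s$ with $\bigcap_{s\le\hat s}\hat\Theta_s\ne\emptyset$, and estimate $\theta_0$ by any member of this intersection. With probability at least $1-\delta$, both this estimate and $\theta_0$ lie in $\hat\Theta_s$ for every listed $s$ with $\theta_0\in\mathcal H^s(L)$. Its error therefore obeys (b) for the best such $s$, whatever the sign of $\zeta_0$.
\end{remark}

\subsection{Optimality}
A band is \emph{honest} over a model if it covers $\theta_0$ on all of $\mathcal V$ with probability at least $1-\delta$ under each member of the model.

\begin{theorem}[Optimal Width and Minimax Rate]\label{th:lower}
Let $d\ge2$ and $\delta\le1/5$. Suppose that $\gamma$ is an integer or $\gamma\ge\beta$, that $\underline\zeta$ is small enough, and that $N$ is large. There is $c>0$ such that the following statements hold.

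\noindent(a) Every band that is honest over $\mathcal P_{\beta,\gamma}$ has width at least $c(r_1\vee r_2\vee r_3)$ with probability at least $1/2$ under some member of $\mathcal P_{\beta,\gamma}$. The same bound holds for the sup-norm error of every estimator, with probability at least $2/5$.

\noindent(b) Some band that uses $(\beta,\gamma,\underline\zeta)$ covers $\theta_0$ and has width $\lesssim r_1\vee r_2\vee r_3$, with probability at least $1-\delta$ throughout $\mathcal P_{\beta,\gamma}$. Its midpoint attains the rate in (a).

\noindent(c) Let $\gamma>0$. There is a fixed member of $\mathcal P_{\beta,\gamma}$, with $\theta_0=0$ and $\zeta_0(v)$ proportional to $v_1^\gamma$, under which every band that is honest over $\mathcal P$ has width at least $cr_4$ with probability at least $1/2$.

For $d=1$, (b) is unchanged, and (a) and (c) hold with $\log N$ replaced by $1$ in \eqref{eq:rates}.
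\end{theorem}
Since $r_4\lesssim r_1$ when $\gamma=0$, parts (a) and (c) match Theorem \ref{th:band}(b). The condition on $\gamma$ loses nothing. If $\gamma<\beta$ is not an integer, a Taylor expansion on cubes of a small fixed side shows that at each point some derivative of order at most $\lfloor\gamma\rfloor$ is bounded away from zero. Assumption \ref{as:den} then holds with $\lfloor\gamma\rfloor$.

\begin{remark}[Two Thresholds]
Comparing exponents gives
\[
r_2/r_1\to\infty\iff\beta<\frac{\gamma d}{2s+d},\qquad\qquad r_4/r_1\to\infty\iff\gamma d>4s(s+\gamma).
\]
Thus honesty over $\mathcal P$ costs nothing in rate when $s\ge d/4$. For a Lipschitz ratio, unbiased signals and a smooth transversal crossing, it costs a power of $N$ exactly when $d>8$.
\end{remark}

\subsection{Uniform Limit Theory}
The robust band is conservative. Under undersmoothing, the second procedure has exact asymptotic coverage.

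\begin{theorem}[Validity of the Gaussian Bootstrap]\label{th:exact}
Suppose Assumption \ref{as:basic} holds, $f\ge1/L$, $\mathrm{Var}(U-\theta_0(V)T|V)\ge1/L$, and $E[|U|^m+|T|^m|V]\lesssim1$ for some $m\ge3$. Suppose that either

(i) $\underline\zeta\le\zeta_0\le L$ and $\varsigma\equiv1$; or

(ii) Assumption \ref{as:den} holds with $\beta\ge\gamma$, and on each $A\in\mathcal A$ the function $\varsigma$ is the sign of the weight \eqref{eq:w} with $K\asymp\log N$, where $\mathrm{sign}(0)=1$.

\noindent Suppose also that, uniformly over $A\in\mathcal A$,
\begin{equation}\label{eq:growth}
\frac{N^{2/m}\log^9N}{n}\to0,\qquad\frac{n\|\zeta_0\|_A^2}{\log^4N}\to\infty,\qquad\sqrt{n\log N}\,\big(h^s\|\zeta_0\|_A+B_h\big)\to0.
\end{equation}
Then
\[
P\big(|\hat\theta(v)-\theta_0(v)|\le\hat c\hat\sigma(v)\ \ \forall v\in\mathcal V\big)\to1-\delta,
\]
and $\sup_{v\in A}\hat c\hat\sigma(v)=O_P(\sqrt{\log N/n}/\|\zeta_0\|_A)$ uniformly over $A\in\mathcal A$.
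\end{theorem}
When $B$ is negligible, equal cubes can satisfy \eqref{eq:growth} if $m>2+d/s$ and, in case (ii), $s>\gamma$. No condition of the type $k^5/N\to0$ appears.

\section{Applications}\label{sec:app}
In each example of Section \ref{sec:frame}, the signals of Shinoda and Hoshino are signed sums of a fixed number of terms
\begin{equation}\label{eq:dr}
\hat\mu(X)+\frac{G\,(Y-\hat\mu(X))}{\hat\rho(X)}.
\end{equation}
Here $X$ contains $V$, $G$ indicates a treatment, instrument or data-source group, and $Y$ is the outcome or the treatment. The true nuisance functions are $\mu_0=E[Y|G=1,X]$ and $\rho_0=E[G|X]$.

\begin{corollary}\label{cr:dr}
Suppose the signals have this form, $f\ge1/L$, and every $\hat\rho\ge1/L$. There is a constant $C$ such that Assumption \ref{as:basic}(iii) holds whenever every term satisfies
\[
C\|\hat\mu-\mu_0\|_{L^{2\omega}(P)}\|\hat\rho-\rho_0\|_{L^{2\omega}(P)}\le B .
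\]
\end{corollary}
With known assignment probabilities, one may take $B=0$. With $\omega=\infty$, nuisance estimation does not affect the order of the width once $B\lesssim(\log N/N)^{(s+\gamma)/(2s+2\gamma+d)}$. Shinoda and Hoshino require the faster product rate $o((kN)^{-1/2})$, but in weaker norms, so the two conditions are not nested. If Assumption \ref{as:basic} holds only with probability $1-\epsilon_N$ over the nuisance sample, the coverage of $\hat I$ is at least $1-\delta-\epsilon_N$.

\section{Discussions}\label{sec:disc}
The robust band needs $s$, $L$ and $B$. Some knowledge of smoothness is unavoidable for honest inference even in simpler problems (Low, 1997). The constant $C_0$ can be traced through the proof, but we have neither optimized it nor studied the band numerically.

The lower bounds $r_1$, $r_2$ and $r_4$ hold even for procedures that see the raw data of a randomized-instrument experiment. The bound $r_3$ concerns procedures that see only the signals, and further structure in the nuisance functions might permit a smaller bias. A logarithmic gap remains for $d=1$. Finally, Theorem \ref{th:exact} treats piecewise polynomial bases and uses sample splitting. It does not cover general bases, cross-fitting, or sign-changing denominators with $\beta<\gamma$.

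\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20.

Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series. \emph{J. Econometrics} 186.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334.

Catoni, O. (2012). Challenging the empirical mean and empirical variance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Cattaneo, M., Farrell, M. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. \emph{Ann. Statist.} 48.

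Chao, J. and Swanson, N. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73.

Chen, X., Christensen, T. and Kankanala, S. (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. \emph{Rev. Econom. Stud.} 92.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. \emph{Ann. Statist.} 37.

D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9.

Fieller, E. C. (1954). Some problems in interval estimation. \emph{J. Roy. Statist. Soc. B} 16.

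Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Math. Methods Statist.} 14.

Han, S., Lane, S. and Sokullu, S. (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Low, M. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econom. Stud.} 89.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Scheidegger, C., Guo, Z. and B\"uhlmann, P. (2025). Inference for heterogeneous treatment effects with efficient instruments and machine learning. arXiv:2503.03530.

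Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of conditional average treatment effects and other causal functions. \emph{Econom. J.} 24.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48.

Shinoda, K. and Hoshino, T. (2022). Orthogonal series estimation for the ratio of conditional expectation functions. arXiv:2212.13145.

S\l oczy\'nski, T. (2020). When should we (not) interpret linear IV estimands as LATE? arXiv:2011.06695.
\par}

\appendix
\section{Proofs}
\subsection{Proofs of the Finite-Sample Results}
Put $g=f\zeta$ and $a=\|\Pi g\|_A$. Let $q$ be the Taylor polynomial of $\theta_0$ at $v_A$ of degree $\lceil s\rceil-1$, and let $\chi_A=f(\nu-q\zeta)$. The functions $gp_\alpha$ and $\chi_A$ are uniformly bounded on $A$. By H\"older's inequality, $\|\nu-\nu_0\|_A$ and $\|\zeta-\zeta_0\|_A$ are at most $B_h$.

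\begin{lemma}[Concentration]\label{le:conc}
Under Assumption \ref{as:basic}, there is an event $\mathcal E$ of probability at least $1-\delta/N$ on which
\begin{align}
\|w-\Pi g\|_A&\lesssim(\sqrt K+\ell^2)/\sqrt n,\label{eq:c1}\\
|\langle w-\Pi g,\chi\rangle_A|&\lesssim\sqrt\kappa\,\|\Pi\chi\|_A+\kappa&&\text{for }\chi\in\{\chi_A,gp_\alpha\},\label{eq:c2}\\
|\hat m[Z]-\langle w,fE[Z|V=\cdot]\rangle_A|&\lesssim a\sqrt{\ell/n}+\kappa&&\text{for }Z\in\{U,Tp_\alpha\}.\label{eq:c3}
\end{align}
These bounds hold for all $(A,b)\in\mathcal J$ and both kinds of projection, with constants depending only on $(d,s,L)$. In particular,
\begin{equation}\label{eq:energy}
|\hat m[T]-a^2|\lesssim a\sqrt\kappa+\kappa,\qquad\hat a_{A,b}\asymp a+\sqrt\kappa .
\end{equation}
\end{lemma}
\begin{proof}
We use Bernstein's inequality and the following consequence of Bousquet (2002). Let $S$ be the supremum of the absolute values of a countable family of sums of iid centered variables. If the summands are bounded by $D$ and each sum has variance at most $\sigma^2$, then $S\le2ES+C(\sigma\sqrt x+Dx)$ with probability at least $1-e^{-x}$. There are $O(N^2)$ bounds to prove, so a union bound applies with $x$ a large multiple of $\ell$.

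Equivalence of norms for polynomials on a cell gives $\|\phi\|_\infty\lesssim\sqrt K\|\phi\|_A$ on the range of $\Pi$, and $\|\Pi\chi\|_\infty\lesssim\sup_A|\chi|$. For $\phi$ in that range,
\[
\langle w,\phi\rangle_A=n^{-1}\sum_{i\le N}\phi(V_i)[T_i]_\tau
\]
has variance $\lesssim\|\phi\|_A^2/n$ and summands bounded by $\tau\|\phi\|_\infty/n$. Also, $|T-[T]_\tau|\le|T|^3/\tau^2$ gives $\|Ew-\Pi g\|_A\lesssim\ell^2/\sqrt n$.

Summing variances over the basis gives $E\|w-Ew\|_A^2\lesssim K/n$. Bousquet's inequality over $\|\phi\|_A\le1$ now yields
\[
\|w-Ew\|_A\lesssim\sqrt{K/n}+\sqrt{\ell/n}+\tau\ell\sqrt K/n .
\]
Since $\tau\ell=n^{1/4}$, this proves \eqref{eq:c1}.

For \eqref{eq:c2}, let $\phi=\Pi\chi$. Then $\|\phi\|_\infty\lesssim1\wedge\sqrt K\|\phi\|_A\le K^{1/4}\|\phi\|_A^{1/2}$. Bernstein's inequality gives
\[
|\langle w-Ew,\phi\rangle_A|\lesssim\|\phi\|_A\sqrt{\ell/n}+\big(\|\phi\|_A/\sqrt n\big)^{1/2}\big(\sqrt K/n\big)^{1/2}\lesssim\sqrt\kappa\|\phi\|_A+\kappa.
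\]
The clipping bias adds $O(\|\phi\|_A\ell^2/\sqrt n)=O(\sqrt\kappa\|\phi\|_A)$.

For \eqref{eq:c3}, condition on $w$, which we may assume is nonzero. We have $E[w(V)^2Z^2]\lesssim h^d\|w\|_A^2$. Thus the clipping bias of $\hat m[Z]$ is $\lesssim\|w\|_A^2/t$, and its deviation from its mean is $\lesssim\|w\|_A\sqrt{\ell/n}+t\ell/n$. Both are $\lesssim\|w\|_A\sqrt{\ell/n}$, and \eqref{eq:c1} gives \eqref{eq:c3}. Taking $\chi=g$ and $Z=T$ gives \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:band}(a)]
Work on $\mathcal E$ and fix $(A,b)\in\mathcal J$. Let $\theta^{(u)}$ equal, on each cell of side $u$, the Taylor polynomial of $\theta_0$ at the center of that cell. Then $\|\theta^{(u)}-\theta_0\|_\infty\lesssim u^s$, and uniformly on $A$,
\[
\theta_0-q=(\theta^{(b)}-q)+\sum_{u<b}(\theta^{(u)}-\theta^{(2u)}).
\]
Let $\phi$ be constant on the cells of side $b$, with $\|\phi\|_A=1$. The product of $\phi$ and the first term lies in the range of $\Pi_b^+$ and has norm $\lesssim h^s$. The product with the term indexed by $u$ lies in the range of $\Pi_u^+$ and has norm $\lesssim u^s$. Take inner products with $g$ and then the supremum over $\phi$. By \eqref{eq:energy} and the boundedness of $g$,
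\begin{equation}\label{eq:bias}
\|\Pi(g(\theta_0-q))\|_A\lesssim h^s\|\Pi_b^+g\|_A+\sum_{u<b}u^s\|\Pi_u^+g\|_A\lesssim\hat R .
\end{equation}
Since $\chi_A=f(\nu-\theta_0\zeta)+g(\theta_0-q)$, it follows that $\|\Pi\chi_A\|_A\lesssim B_h+\hat R$. By \eqref{eq:c2},
\[
|\langle w,\chi_A\rangle_A|\lesssim(a+\sqrt\kappa)\|\Pi\chi_A\|_A+\kappa\lesssim\hat a_{A,b}(B_h+\hat R)+\kappa .
\]
By \eqref{eq:c3}, the left side of \eqref{eq:test} at $\theta_0$ differs from $|\langle w,\chi_A\rangle_A|$ by $O(\hat a_{A,b}\sqrt{\ell/n}+\kappa)$. Hence $\theta_0\in\hat\Theta$ for a sufficiently large $C_0(d,s,L)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:local}]
Work on $\mathcal E$. The length never exceeds $2L$, so we may assume that $W$ is below a small constant. Fix $A\subset A^*$ and write $z=\|\zeta_0\|_A$. Then $B_h/z$ and $\sqrt\kappa/z$ are small, so \eqref{eq:capture} gives $a\asymp\|g\|_A\asymp z$. Lemma \ref{le:conc} yields
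\begin{equation}\label{eq:coef}
\hat m[T]\gtrsim z^2,\qquad|\hat m[Tp_\alpha]|\lesssim z^2,\qquad\hat a_{A,b}+\hat a^+_{A,b}\lesssim z .
\end{equation}

Put $u_*=h(\ell/n^2)^{1/d}$, so that $\kappa_{h,u}=(u_*/u)^{d/2}+\ell^4/n$. Since $\ell^2/\sqrt n\le z$,
\[
1\wedge\hat a^+_{A,u}\lesssim z+\{1\wedge(u_*/u)^{d/4}\}.
\]
This also holds when $u^d<N^{-2}$, because then $u<u_*$. In the sum $\sum_{u\le h}u^s\{1\wedge(u_*/u)^{d/4}\}$, the terms with $u\le u_*$ contribute $O(u_*^s)$. If $s<d/4$, the other terms decay geometrically and also contribute $O(u_*^s)$. If $s\ge d/4$, there are $O(\ell)$ other terms, each at most $h^s(u_*/h)^{d/4}=h^s\ell^{1/4}/\sqrt n$, and they contribute $O(h^sz)$. Thus $\hat R\lesssim h^sz+u_*^s$, and the right side of \eqref{eq:test} is $\lesssim z^2W$.

Let $\theta\in\hat\Theta$ and $\Delta=\theta-\theta_0$. Subtract the constraints for $\theta$ and $\theta_0$, and divide by $\hat m[T]$. By \eqref{eq:coef} and Taylor's theorem,
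\[
\sup_A|\Delta|\lesssim W+\sum_{0<|\alpha|<s}h^{|\alpha|}|D^\alpha\Delta(v_A)| .
\]
Equivalence of norms on $A^*$, applied to the Taylor polynomial of $\Delta$ at $v_A$, gives
\[
(Mh)^{|\alpha|}|D^\alpha\Delta(v_A)|\lesssim\sup_{A^*}|\Delta|+(Mh)^s.
\]
Maximizing over $A$, we obtain $\sup_{A^*}|\Delta|\le C'(W+M^{-1}\sup_{A^*}|\Delta|+M^sh^s)$, with $C'$ independent of $M$. Take $M\ge2C'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:band}(b) and (c)]
We first verify \eqref{eq:capture} under Assumption \ref{as:den}. For dyadic $b\le b_1\le h$, the function $\zeta_0$ is within $O(b_1^\beta)$ of a piecewise polynomial $P$ of degree less than $\beta$ on the cells of side $b_1$. Equivalence of norms gives $\|P-\Pi P\|_A\lesssim(b/b_1)\|P\|_A$. Also, $\Pi(f\zeta_0)=\Pi f\,\Pi\zeta_0+\Pi(f(\zeta_0-\Pi\zeta_0))$. Therefore
\begin{equation}\label{eq:approx}
\|\Pi(f\zeta_0)-\zeta_0\Pi f\|_A\le2L\|\zeta_0-\Pi\zeta_0\|_A\lesssim(b/b_1)\|\zeta_0\|_A+b_1^\beta .
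\end{equation}
Take $b_1$ comparable to a small multiple of $h^{1\vee(\gamma/\beta)}$, and $b$ a small multiple of $b_1$. Since $\Pi f\ge1/L$, the two inequalities in \eqref{eq:capture} hold with $\psi=\underline\zeta h^\gamma$ and $\underline c=1/(2L)$.

Let $h$ be the smallest dyadic length with $h^s\ge r_1\vee r_2\vee r_3\vee r_4$. We may assume that $N$ is large and $Mh\le1$, since otherwise the claim is trivial. The inequalities $h^s\ge r_1$ and $h^s\geq r_2$ give $n\geq\log N$ and $N^2b^d\gtrsim\log N$, so $(A,b)\in\mathcal J$. The inequalities $h^s\ge r_1$, $h^s\ge r_3$ and $h^s\ge r_4$ give, respectively,
\[
\sqrt{\ell/n}\lesssim h^{s+\gamma},\qquad B_h\le h^{s+\gamma},\qquad(\ell/n^2)^{s/d}\lesssim h^\gamma .
\]
It remains to show $\kappa\lesssim h^{s+2\gamma}$. First, $\ell^4/(nh^{s+2\gamma})\lesssim\ell^3r_1\lesssim1$. This suffices when $\beta\ge\gamma$, because then $K\lesssim1$. When $\beta<\gamma$, the inequality $h^s\ge r_2$ gives
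\[
K\ell/n^2\asymp\ell/(N^2h^{d+\gamma d/\beta})\lesssim h^{2s+4\gamma}.
\]
Thus $W\lesssim h^s$, which proves (b). For (c), condition \eqref{eq:capture} holds with $b=h$, $\psi=\underline\zeta$ and $\underline c=\underline\zeta/L^2$. The same calculation applies with $\gamma=0$, where $r_2\vee r_4\lesssim r_1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}[Proof of part (b)]
Choose $h^s\asymp r_1\vee r_2\vee r_3$ and $b$ as in the preceding proof. If $Mh>1$, report $[-L,L]$. Otherwise impose \eqref{eq:test} only at these two scales, with $\hat R$ replaced by $h^s\hat a_{A,b}$. By \eqref{eq:capture}, $\|g\|_A\lesssim a+B_h$. Hence \eqref{eq:bias} can be replaced by
\[
\|\Pi(g(\theta_0-q))\|_A\lesssim h^s\|g\|_A\lesssim h^s\hat a_{A,b}+B_h ,
\]
and coverage follows after enlarging $C_0$. In the proof of Lemma \ref{le:local}, the term $u_*^s$ disappears. This was the only term that required $h^s\ge r_4$.
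\end{proof}

\begin{lemma}[Testing]\label{le:test}
Let $\mathbb P_0,\dots,\mathbb P_J$ be mixtures of sample laws from a model, all with the same law of $\mathbf V=(V_i)_{i\le2N}$. Suppose that $\theta_0=0$ in every component of $\mathbb P_0$, and $\|\theta_0\|_\infty\ge D$ in every component of the others. Suppose that the ratios $\Lambda_j=d\mathbb P_j/d\mathbb P_0$ are independent given $\mathbf V$ under $\mathbb P_0$, and that $X_j=\log E_0[\Lambda_j^2|\mathbf V]$ satisfies
\begin{equation}\label{eq:info}
EX_j\le\log(1+J)/2000\qquad(1\le j\le J).
\end{equation}
If $\delta\le1/5$, every honest band has width at least $D$ with $\mathbb P_0$-probability at least $1/2$. Every estimator has sup-norm error at least $D/2$ with probability at least $2/5$ under some component.
\end{lemma}
\begin{proof}
Let $x=\log(1+J/100)\ge\log(1+J)/100$, and split $J^{-1}\sum_j(\Lambda_j-1)$ according to whether $X_j\le x$. The first part has conditional mean zero and conditional variance at most $(e^x-1)/J=1/100$. The second has expected absolute value at most $2\max_jP(X_j>x)\le1/10$, by Markov's inequality and $X_j\geq0$. So $\mathbb P_0$ and $\bar{\mathbb P}=J^{-1}\sum_{j\geq1}\mathbb P_j$ are within $1/10$ in total variation.

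Consider the event that the band contains the zero function and has width less than $D$. It has $\bar{\mathbb P}$-probability at most $\delta$, and so $\mathbb P_0$-probability at most $\delta+1/10$. Hence the width is at least $D$ with $\mathbb P_0$-probability at least $1-2\delta-1/10\ge1/2$. For an estimator $\tilde\theta$, the two error probabilities of the test $\|\tilde\theta\|_\infty\ge D/2$ sum to at least $9/10$.
\end{proof}

\begin{proof}[Proof of parts (a) and (c)]
Let $V$ be uniform. For functions with $|\zeta|,|\nu|\le1/4$, let
\begin{equation}\label{eq:sub}
P(T=t,U=u|V=v)=\tfrac14\{1+t\zeta(v)+u\nu(v)\},\qquad t,u\in\{\pm1\}.
\end{equation}
To realize this as an instrument experiment, draw an independent fair sign $Z$ and use the treatment $(1+ZT)/2$ and the outcome $(1+ZU)/2$. The conditional Wald ratio is then $\nu/\zeta$, and $Z$ adds no information. Except in the bound $r_3$, we take $(\nu,\zeta)=(\theta_0\zeta_0,\zeta_0)$.

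For a dyadic $h$, let $A_1,\dots,A_J$ be the $J=h^{-(d-1)}$ dyadic cubes of side $h$ in the strip $v_1\le h$. Fix a smooth $\varphi$ with values in $[0,1]$, maximum $1$, and support in $[1/4,3/4]^d$. Let $\Delta_j$ be $c_1h^s$ times $\varphi$ rescaled to $A_j$. For small $c_1$, it lies in $\mathcal H^s(L/2)$.

Let $\zeta_*(v)=c_2v_1^\gamma$ with $c_2\le1/8$ small. By the condition on $\gamma$, it satisfies Assumption \ref{as:den} when $\underline\zeta$ is small. Write $\bar\ell=\log N$ if $d\ge2$ and $\bar\ell=1$ if $d=1$, and use $\bar\ell$ in place of $\log N$ in the rates. When $h^s\asymp r_i$ with $i\in\{1,2,4\}$, we have $\log(1+J)\asymp\bar\ell$.

\medskip\noindent\textbf{The bound $r_1$.}
Take $h^s\asymp r_1$ and $\zeta_0=\zeta_*$. Let $\theta_0=0$ under $\mathbb P_0$ and $\theta_0=\Delta_j$ under $\mathbb P_j$. An observation in $A_j$ has conditional $\chi^2$-divergence $\lesssim c_1^2h^{2s+2\gamma}$, and the others have divergence zero. Hence $EX_j\lesssim c_1^2Nh^{d+2s+2\gamma}\lesssim c_1^2\bar\ell$. Lemma \ref{le:test} applies for small $c_1$.

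\medskip\noindent\textbf{The bound $r_2$.}
We may assume $\beta<\gamma$, since otherwise $r_2\lesssim r_1$. Take $h^s\asymp r_2$ and a dyadic $b\asymp h^{\gamma/\beta}$ with $b\le h$.

On the open unit cube, put $H(x)=\sum_{i\le d}\{x_i(1-x_i)\}^{-1}$ and $\Phi=H^{-\beta}$. Extend $\Phi$ by zero. The function $1/H$ is comparable to the distance to the boundary, and $|D^\alpha\Phi|\lesssim H^{|\alpha|-\beta}$. Thus $\Phi$ has a finite H\"older norm of order $\beta$: use the bound on the next derivative for two points closer than half their distance to the boundary, and the size bound otherwise. Let $\Phi_I$ be $\Phi$ rescaled to a cell $I$ of side $b$ in the strip. For signs $\sigma_I$, set
\[
\zeta_\sigma(v)=c_2(v_1-h)_+^\gamma+c_2b^\beta\sum_I\sigma_I\Phi_I(v).
\]
For small $c_2$, this lies in $\mathcal H^\beta(L)$ and is bounded by $1/4$. On a dyadic cube of side $u$ inside the strip, its normalized norm is $\gtrsim(u\wedge b)^\beta\gtrsim u^\gamma$. On any other dyadic cube of side $u$, we have $v_1-h\ge u/4$ on a quarter of the cube. So Assumption \ref{as:den} holds for every $\sigma$.

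Draw the signs independently and uniformly. Let $\theta_0=0$ under $\mathbb P_0$ and $\theta_0=\Delta_j$ under $\mathbb P_j$. Given $\mathbf V$, the cells are independent. Consider a cell $I\subset A_j$ with $k_I$ observations. Write $z_i=|\zeta_\sigma(V_i)|\le\psi$, where $\psi\asymp h^\gamma$, and put $D=c_1h^s$. The likelihood ratio of the cell is
\[
\Lambda_I=\sum_S\lambda_S\prod_{i\in S}U_i\Delta_j(V_i)z_i,\qquad
\lambda_S=\frac{\sum_{\sigma=\pm1}\sigma^{|S|}\prod_{i\notin S}(1+\sigma z_iT_i)}{\sum_{\sigma=\pm1}\prod_i(1+\sigma z_iT_i)},
\]
where $S$ ranges over the subsets of observations in $I$. We have $\lambda_\emptyset=1$ and $|\lambda_S|\le2^{|S|}$. Moreover,
\[
|\lambda_{\{i\}}|\le2\Big|\tanh\sum_{i'\ne i}T_{i'}\operatorname{artanh}z_{i'}\Big| .
\]
Given $\sigma_I$ and $\mathbf V$, the mean and variance of the inner sum are both $O(x)$, where $x=(k_I-1)\psi^2$. So $E_0[\lambda_{\{i\}}^2|\mathbf V]\lesssim1\wedge(x+x^2)\lesssim x$.

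Under $\mathbb P_0$, the $U_i$ are fair signs independent of everything else, so the terms of $\Lambda_I$ are orthogonal. Put $y=4D^2\psi^2\sqrt{k_I(k_I-1)}$. Using $\binom{k}{i}\le\{k(k-1)\}^{i/2}/i!$ for $i\ge2$, and $e^y-y\le e^{y^2}$, we obtain
\[
E_0[\Lambda_I^2|\mathbf V]\le e^y-y+CD^2\psi^4k_I(k_I-1)\le\exp\{C'D^2\psi^4k_I(k_I-1)\}.
\]
There are $(h/b)^d$ cells in $A_j$, and $E[k_I(k_I-1)]\le4N^2b^{2d}$. Hence
\[
EX_j\lesssim c_1^2h^{2s+4\gamma}N^2h^db^d\lesssim c_1^2\bar\ell ,
\]
and Lemma \ref{le:test} applies for small $c_1$.

\medskip\noindent\textbf{The bound $r_3$.}
Suppose $B>0$ and take $h^s\asymp r_3$. Use \eqref{eq:sub} with $\nu=0$ and $\zeta=\zeta_0=\zeta_*$. For small $c_1$, we have $\|\Delta_1\zeta_*\|_{L^\omega}\le c_1h^{s+\gamma+d/\omega}\le B$. So this one law of the signals is compatible with both $\theta_0=0$ and $\theta_0=\Delta_1$. Lemma \ref{le:test} applies with a single alternative. This completes (a).

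\medskip\noindent\textbf{The bound $r_4$.}
Take $h^s\asymp r_4$ and a dyadic $b\asymp c_3h^{1+\gamma/s}$, with $c_3$ small. Under $\mathbb P_0$, let $(\theta_0,\zeta_0)=(0,\zeta_*)$. For each cell $I\subset A_j$ of side $b$, let $\varphi_I$ be a rescaling of a fixed smooth function, equal to $1$ on $I$ and supported in the concentric cube of side $2b$. Under $\mathbb P_j$, draw independent fair signs $\sigma_I$ and use
\[
\zeta_\sigma=\zeta_*+\frac18\sum_{I\subset A_j}\sigma_I1_I,\qquad
\theta_\sigma=\Delta_j\Big(1-8\zeta_*\sum_{I\subset A_j}\sigma_I\varphi_I\Big).
\]
On the support of $\Delta_j$ we have $v_1\asymp h$. So the derivatives of $\theta_\sigma-\Delta_j$ of order $i\le\lceil s\rceil$ are
\[
\lesssim c_1h^{s+\gamma}b^{-i}\asymp c_1c_3^{-s}b^{s-i}.
\]
Thus $\theta_\sigma\in\mathcal H^s(L)$ if $c_1$ is small relative to $c_3^s$, and every component belongs to $\mathcal P$. Since $\gamma>0$, we also have $\|\theta_\sigma\|_\infty\ge c_1h^s/2$ for large $N$.

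Because $\varphi_I=1$ on $I$, at every point
\[
E_\sigma[\zeta_\sigma]=\zeta_*,\qquad E_\sigma[\theta_\sigma\zeta_\sigma]=\Delta_j\zeta_*-\Delta_j\zeta_*=0 .
\]
Consequently, in
\[
\Lambda_j=E_\sigma\prod_{i:V_i\in A_j}\frac{1+T_i\zeta_\sigma(V_i)+U_i\theta_\sigma(V_i)\zeta_\sigma(V_i)}{1+T_i\zeta_*(V_i)},
\]
each factor has $\sigma$-mean one. Each factor is also at most $2$.

Call a design point in $A_j$ isolated if no other design point lies within sup-distance $2b$. Its factor shares no sign with any other factor, so it integrates to one. If $Y_j$ counts the points of $A_j$ that are not isolated, then $\Lambda_j\le2^{Y_j}$. Since $E_0[\Lambda_j|\mathbf V]=1$, this gives $X_j\le Y_j$. Finally,
\[
EY_j\lesssim N^2h^db^d\asymp c_3^dN^2h^{2d+\gamma d/s}\asymp c_3^d\bar\ell .
\]
Choose $c_3$ so that \eqref{eq:info} holds, and then choose $c_1$. Lemma \ref{le:test} gives (c).
\end{proof}

\subsection{Proofs of Theorem \ref{th:exact} and Corollary \ref{cr:dr}}
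We use two results from Chernozhukov et al.\ (2017, Proposition 2.1 and Lemma A.1). Let $X_1,\dots,X_N$ be iid centered vectors in $\mathbb R^J$, $J\ge3$, whose coordinates have unit variance and are bounded by $D$. Let $G$ be a centered Gaussian vector with the same covariance. First, the Kolmogorov distance between $\|N^{-1/2}\sum_iX_i\|_\infty$ and $\|G\|_\infty$ is $\lesssim\{D^2\log^7(JN)/N\}^{1/6}$. Second, by Nazarov's inequality, $\|G\|_\infty$ falls in any interval of length $\epsilon$ with probability $\lesssim\epsilon\sqrt{\log J}$.

\begin{proof}[Proof of Theorem \ref{th:exact}]
Write $z=\|\zeta_0\|_A$ and $Q_A=\langle\varsigma g,pp'\rangle_A$. All bounds below are uniform over the at most $N$ cubes, with probability tending to one. By \eqref{eq:growth}, $B_h=o(z)$ and $h\to0$.

\medskip\noindent\textbf{Eigenvalues of $Q_A$.}
We claim that they are all of order $z$. This is immediate in case (i). In case (ii), $h^\beta\lesssim z$. By \eqref{eq:c1}, and by \eqref{eq:approx} with $b_1\asymp\sqrt{bh}$, we have $\|w-\zeta_0\Pi f\|_A=o(z)$. Wherever $\varsigma\zeta_0<0$, we have $|\zeta_0|\le L|w-\zeta_0\Pi f|$. Therefore
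\[
Q_A=\langle f|\zeta_0|,pp'\rangle_A+o(z).
\]
Taylor approximation gives $\sup_A|\zeta_0|\lesssim z+h^\beta\lesssim z$, so $|\zeta_0|\ge z/2$ on a fixed fraction of $A$. By compactness, the fraction of $A$ on which $|x'p|\le\epsilon$ tends to zero with $\epsilon$, uniformly over unit vectors $x$. The claim follows. From now on, condition on $\varsigma$.

\medskip\noindent\textbf{Linearization.}
Clip $U$ and $T$ at $\tau_N=N^{1/m}\log N$. With probability tending to one, no observation changes. Conditional means change by $O(N^{-2/3})$, which can be absorbed into $B_h$, and conditional variances change by $o(1)$. We may thus assume that $|U|,|T|\le\tau_N$, where $\tau_N^2\ell^7/n\to0$.

Let $\varepsilon=U-q(V)T$, $S_A=\sqrt nE_A[\varsigma p\varepsilon]$ and $\Sigma_A=\mathrm{Var}(S_A)$. Then
\[
\hat\theta-q=p'\hat Q_A^{-1}S_A/\sqrt n,\qquad\|ES_A\|\lesssim\sqrt n(h^sz+B_h)=o(\ell^{-1/2}).
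\]
The eigenvalues of $\Sigma_A$ are of order one, since $\mathrm{Var}(\varepsilon|V)\ge1/L-o(1)$ and $1/L\le f\le L$. Bernstein's inequality gives
\begin{gather*}
\|S_A\|\lesssim\sqrt\ell,\qquad\|\hat Q_A-Q_A\|\lesssim\sqrt{\ell/n}=o(z\ell^{-3/2}),\\
E_A[T^2+\varepsilon^2]\lesssim1,\qquad\|E_A[pp'\varepsilon^2]-\Sigma_A\|\lesssim\tau_N\sqrt{\ell/n}=o(1/\ell).
\end{gather*}
Thus $\sup_A|\hat\theta-q|=o(\ell^{-3/2})$, $\|\hat\Sigma_A-\Sigma_A\|=o(1/\ell)$, and $\hat\sigma\asymp1/(z\sqrt n)$ on $A$. In particular, $|q-\theta_0|/\hat\sigma=o(\ell^{-1/2})$.

The vector $x(v)=Q_A^{-1}p(v)/\|\Sigma_A^{1/2}Q_A^{-1}p(v)\|$ is bounded, and it differs from its sample analogue by $o(1/\ell)$. Hence, uniformly in $v$,
\[
\frac{\hat\theta(v)-\theta_0(v)}{\hat\sigma(v)}=x(v)'(S_A-ES_A)+o(\ell^{-1/2}).
\]
Since $\max_A\|\mathcal N_A\|=O_P(\sqrt\ell)$, the bootstrap process likewise equals $x(v)'\Sigma_A^{1/2}\mathcal N_A+o_P(\ell^{-1/2})$.

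\medskip\noindent\textbf{Gaussian approximation.}
Each set $\{x(v):v\in A\}$ is bounded in a space of fixed dimension. Replace it by a $1/N$-net. This leaves $N^{O(1)}$ coordinates in total and changes both suprema by $o_P(\ell^{-1/2})$. Each coordinate is a normalized sum of iid centered variables with unit variance and bound $O(\tau_Nh^{-d/2})$.

The first cited result therefore gives a Kolmogorov error $\lesssim\max_A(\tau_N^2\ell^7/n)^{1/6}\to0$. The second removes the $o_P(\ell^{-1/2})$ remainders. Thus the supremum of the absolute $t$-statistic and the conditional law of its bootstrap version both approach the law of the same Gaussian maximum in Kolmogorov distance. That law is continuous, so the coverage tends to $1-\delta$. The width bound follows from $\hat c=O_P(\sqrt\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cr:dr}]
Given $X$, the term \eqref{eq:dr} has bias $(\hat\mu-\mu_0)(\hat\rho-\rho_0)/\hat\rho$. Take conditional expectations given $V$, and apply the Jensen and H\"older inequalities in $L^\omega(P)$. Finally, $f\ge1/L$ converts this norm to the norm of $L^\omega(\mathcal V)$.
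\end{proof}

\end{document}
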